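\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Dom}{\mathrm{Dom}\,}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Variance-optimal Malliavin representations of the score function}
\author{Claude}
\date{Autonomous unpublished manuscript}

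\begin{document}
\maketitle

\begin{abstract}
The score of a nonlinear diffusion is, up to sign, the conditional expectation of the Skorokhod integral of a covering vector field. Mirafzali, Proske, Gupta, Venturi and Marinescu computed this integral for the field of least energy. Its variance can exceed the Fisher information by an arbitrarily large factor, and the problem of variance-optimal covering fields has remained open. We determine the infimum of the variance over all covering fields, for state-dependent and possibly degenerate noise. The infimum is approached by subtracting from the known weight a linear combination of explicit determinants, which involve only the first variation process and introduce no bias. These corrections remove all the conditional randomness of the weight except for one discrete variable, which labels a connected component of a fibre of the endpoint map. For elliptic, bracket-generating and kinetic diffusions on $\R^m$ there is only one component. The corrected weights then converge in mean square to the score itself, so the conditional expectation disappears from the formula.
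\end{abstract}

\section{Introduction}

A score-based generative model \cite{Song} is trained by regressing a target on the state $X_T$ of a forward stochastic differential equation (SDE). When the transition density $p_T$ is Gaussian, the target is its score $\nabla\log p_T(X_T)$. For a nonlinear SDE the density is unknown. Mirafzali, Proske, Gupta, Venturi and Marinescu \cite[Theorem 2.1]{MPGVM} use instead the identity
\begin{equation}\label{eq:source}
\partial_{y_k}\log p_T(y)=-\E[\delta(u_k)\mid X_T=y],
\end{equation}
where $u_k$ is the covering vector field of least energy, and they express the Skorokhod integral $\delta(u_k)$ through the first and second variation processes.

Unlike the Gaussian target, $-\delta(u_k)$ equals the score only on average. For $dX_t=b(X_t)dt+dB_t$ on the line, it has positive conditional variance whenever $b$ is not affine (Proposition \ref{prop:additive}). Every covering field gives a formula like \eqref{eq:source}, so one may ask how much of this noise can be avoided. The survey of Mirafzali and Marinescu \cite{Survey} lists the theory of variance-optimal covering fields as open.

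In this paper we find the optimal variance and a sequence of formulae that reaches it in the limit. The sequence starts from \eqref{eq:source}, and every member is exact. The corrections are determinants built from the first variation process. The only noise that they leave is the choice of a connected component in the set of regular controls steering the initial point to $X_T$, and no covering field can remove that noise. We then show that there is a single component for elliptic, bracket-generating and kinetic equations. In those cases the limit is an identity for the score with no conditioning.

Several other score formulae are available. Huang, Zhang and Liu \cite{HZL} integrate by parts for equations with multiplicative noise. Ni \cite{Ni} introduces a schedule that damps the growth of the weight for scalar elliptic noise. Pidstrigach et al.\ \cite{Pid} treat conditioned diffusions, Morimoto \cite{Mor} carries the least-energy field to manifolds, and Sun et al.\ \cite{Sun} compute the asymptotic variance of a ratio estimator. These works concern particular weights or families of weights. In mathematical finance, Fourni\'e et al.\ \cite{FLLL} observed that the best weight with a given conditional mean is that conditional mean, and Benhamou \cite{Ben} described the integrands that produce such weights. In that larger class the covering condition holds only after conditioning on $X_T$, a constraint that involves the unknown law. For the pathwise condition of \cite{MPGVM} the optimal variance can be strictly larger (Remark \ref{rem:winding}). The optimisation of localising functions in \cite{BET} is a different problem.

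Our proof draws on several earlier ideas. Control variates obtained by integration by parts go back at least to Assaraf and Caffarel \cite{AC}, and ours rest on the classical Piola identity. The link between connectedness along Cameron--Martin directions and irreducibility is due to Kusuoka \cite{Kus}. Aida \cite{Aida} developed it with rough paths, with applications to path and loop spaces. The components of regular controls that we use are close to the monotonic homotopy classes of Colonius, Kizil and San Martin \cite{CKS}. Our proof of connectedness follows the idea of the homotopy lifting theorems in \cite{DR,BL}, with the added requirement that the lifted controls stay regular.

The result has two practical consequences. Up to an arbitrarily small error, and without bias, the nonlinear models above can be trained on the same target as if their transition density were known. The training loss also becomes an asymptotically exact upper bound for the true score error, with no unknown additive constant. We do not prove a rate of convergence in the number of corrections, and we prove that the infimum is attained only in special cases.

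Section \ref{sec:main} states the main theorem. Section \ref{sec:cover} constructs the corrections, and Section \ref{sec:rough} defines the component label. Section \ref{sec:proof} proves three lemmas and deduces the theorem. Section \ref{sec:additive} treats state-independent noise.

\section{Problem statement and main result}\label{sec:main}

Let $B$ be the canonical Brownian motion on $\Omega=C_0([0,T];\R^d)$, and let
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0=x\in\R^m .
\end{equation}
Throughout, $b$ and $\sigma=(\sigma^1,\dots,\sigma^d)$ are smooth on $[0,T]\times\R^m$, with bounded first and second spatial derivatives. Then $X_T\in\D^{2,q}$ for every $q<\infty$. We follow the notation of \cite{Nua}. For $h\in H=L^2([0,T];\R^d)$, put $B(h)=\int_0^Th_t\cdot dB_t$ and $D_hF=\langle DF,h\rangle_H$. With $Y_t=\partial X_t/\partial x$,
\begin{equation}\label{eq:A}
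Ah:=D_hX_T=Y_T\int_0^TY_t^{-1}\sigma(t,X_t)h_t\,dt .
\end{equation}
As in \cite{MPGVM}, we assume throughout that the Malliavin matrix $\gamma=AA^*$ is almost surely invertible. By the Bouleau--Hirsch criterion, $X_T$ has a density $p_T$.

The set of \emph{covering fields} in the direction $e_k$ is
\[
\cU_k=\{u\in\Dom\delta:\ Au=e_k\ \text{a.s.}\},
\]
where $\Dom\delta$ is the usual $L^2$ domain. The field used in \cite{MPGVM} is $u_k=A^*\gamma^{-1}e_k$. If $u\in\cU_k$, then $\E[\partial_kf(X_T)]=\E[f(X_T)\delta(u)]$ for $f\in C_c^\infty(\R^m)$. Hence $\partial_kp_T=s_kp_T$ in the sense of distributions, where
\begin{equation}\label{eq:ibp}
s_k(y)=-\E[\delta(u)\mid X_T=y].
\end{equation}
This is the meaning we give to $\partial_{y_k}\log p_T=s_k$. We wish to minimise the \emph{excess variance}
\[
\cV(u)=\E|\delta(u)+s_k(X_T)|^2=\operatorname{Var}\delta(u)-\E[s_k(X_T)^2].
\]

For $\psi\in\D^{1,4}$ and $h_0,\dots,h_m\in H$, define the determinant of order $m+1$
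\begin{equation}\label{eq:Delta}
\Delta(\psi;h_0,\dots,h_m)=\det\begin{pmatrix}
\psi B(h_0)-D_{h_0}\psi&\cdots&\psi B(h_m)-D_{h_m}\psi\\
Ah_0&\cdots&Ah_m
\end{pmatrix}.
\end{equation}
Fix an orthonormal basis $(\phi_i)$ of $H$. Let $\Delta_1,\Delta_2,\dots$ enumerate the determinants in which every $h_j$ is a basis vector and $\psi$ is a monomial in the variables $B(\phi_i)$.

Finally, consider the control system
\begin{equation}\label{eq:control}
\dot z_t=\tilde b(t,z_t)+\sigma(t,z_t)h_t,\qquad z_0=x,\qquad
\tilde b=b-\tfrac12\sum_l(\partial_x\sigma^l)\sigma^l,
\end{equation}
and its endpoint map $S:H\to\R^m$, $S(h)=z_T$. A control $h$ is \emph{regular} if $dS(h)$ is onto. Let $F_y\subset H$ be the set of regular controls with $S(h)=y$. We show in Section \ref{sec:rough} that, almost surely, the elements of $F_{X_T}$ that are close enough to $B$ as rough paths lie in exactly one path component of $F_{X_T}$. The integer-valued random variable $N$ defined there labels this component.

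\begin{theorem}[Optimal Skorokhod integral representation of the score]\label{thm:main}
Let $\cG=\sigma(X_T,N)$ and $1\le k\le m$.
\begin{enumerate}[label=(\roman*)]
\item Each $\Delta_i$ equals $\delta(v_i)$ for an explicit field $v_i$ with $Av_i=0$. The closed linear span of the $\Delta_i$ in $L^2(\Omega)$ is $\{G:\E[G\mid\cG]=0\}$.

\item Let $u\in\cU_k$, and let $(a^n_1,\dots,a^n_n)$ be any solution of the normal equations
\begin{equation}\label{eq:normal}
\sum_{j=1}^n\E[\Delta_i\Delta_j]\,a_j^n=\E[\Delta_i\,\delta(u)],\qquad 1\le i\le n .
\end{equation}
Then $u^n=u-\sum_{i\le n}a_i^nv_i$ belongs to $\cU_k$, so that
\begin{equation}\label{eq:corrected}
\partial_{y_k}\log p_T(y)=-\E\Big[\delta(u)-\sum_{i=1}^na_i^n\Delta_i\ \Big|\ X_T=y\Big].
\end{equation}
The sequence $\cV(u^n)$ is nonincreasing, and $\delta(u^n)\to\E[\delta(u)\mid\cG]$ in $L^2$.

\item Suppose that $\E\|\gamma^{-1}\|^r<\infty$ for some $r>2$. Then $u_k\in\cU_k$, the limit $W_k^*=\E[\delta(u)\mid\cG]$ is the same for all $u\in\cU_k$, and
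\begin{equation}\label{eq:pyth}
\cV(u)=\cV_k^*+\E|\delta(u)-W_k^*|^2,\qquad \cV_k^*:=\E|W_k^*+s_k(X_T)|^2 .
\end{equation}
In particular, $\inf_{\cU_k}\cV=\cV_k^*=\lim_n\cV(u^n)$.

\item Suppose that $F_y$ is empty or path connected for almost every $y$. Then, for every $u\in\cU_k$,
\begin{equation}\label{eq:pathwise}
\partial_{y_k}\log p_T(X_T)=-\delta(u)+\lim_{n\to\infty}\sum_{i=1}^na_i^n\Delta_i\qquad\text{in }L^2(\Omega),
\end{equation}
that is, $\cV(u^n)\to0$. The hypothesis holds in each of the following cases.
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item For one time $t_0\in[0,T]$, any two points of $\R^m$ can be joined by finitely many arcs of integral curves of the fields $\pm\sigma^l(t_0,\cdot)$.
\item The state is $X=(X^1,\dots,X^\nu)\in(\R^d)^\nu$, with $dX^j_t=X_t^{j+1}dt$ for $j<\nu$ and $dX_t^\nu=\beta(t,X_t)dt+\varsigma(t,X_t)dB_t$, where $\varsigma$ is everywhere invertible.
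\end{enumerate}
\end{enumerate}
\end{theorem}

For $u=u_k$ and $n=0$, formula \eqref{eq:corrected} is that of \cite{MPGVM}. By \eqref{eq:A}, the corrections contain neither the second variation process nor $\gamma^{-1}$. The system \eqref{eq:normal} involves only unconditional expectations along the forward SDE. Inexact coefficients cause no bias, since \eqref{eq:corrected} holds for all constants $a_i^n$.

By the Chow--Rashevskii theorem, (C1) holds if the fields $\sigma^l(t_0,\cdot)$ and their Lie brackets span $\R^m$ at every point. This includes all elliptic equations, with no further condition on the drift. Condition (C2) includes kinetic Langevin equations with nonlinear forces and state-dependent noise. In the setting of (iv), every trial score $\hat s\in L^2(p_T)$ satisfies
\[
\E|\hat s(X_T)+\delta(u^n)|^2=\|\hat s-s_k\|_{L^2(p_T)}^2+\cV(u^n)\ \downarrow\ \|\hat s-s_k\|_{L^2(p_T)}^2 .
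\]
The score and the covering field can therefore be fitted jointly, with one quadratic loss whose infimum is zero.

\begin{remark}[The optimal excess variance can be positive]\label{rem:winding}
Identify $\R^2$ with $\mathbb C$, write $B=B^1+iB^2$, and let $dX_t=X_tdB_t$, $X_0=1$. The noise is elliptic away from the origin. Here $X_T=e^{B_T}$ and $\gamma=T|X_T|^2I$, and the components of $F_y$ correspond to the values of $\log y$. The field $u_k$ is constant in time and equals $e_k/(TX_T)$, which gives
\[
\delta(u_1)+i\delta(u_2)=(2+B_T/T)/\overline{X_T}.
\]
If $v\in\Dom\delta$ and $Av=0$, then $D_vB_T=0$, so $\E[\delta(v)\mid B_T]=0$. Thus $u_k$ is optimal, and
\[
\cV_1^*+\cV_2^*=T^{-2}e^{2T}\,\E\operatorname{Var}\big(B_T^2\mid e^{iB_T^2}\big)>0 .
\]
Connectedness cannot be dropped from (iv).
\end{remark}

\begin{remark}[The threshold $2$ in (iii) cannot be lowered]
Take $d=4$, $m=5$, $T=2$ and $x=0$. Let $a_1,a_2$ be smooth functions of unit $L^2$ norm, supported in $(0,1)$ and $(1,2)$. For $X=(X',X^5)$, set
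\[
dX'_t=(a_1+a_2)\,dB_t,\qquad dX^5_t=4a_1^2\,dt+2a_1X'_t\cdot dB_t .
\]
Then $X_T=(\xi+\xi',|\xi|^2)$, with $\xi,\xi'$ independent standard Gaussian vectors in $\R^4$. We have $\|\gamma^{-1}\|\le C(1+|\xi|^{-2})$, which is in $L^r$ for all $r<2$. The density $\frac14ye^{-y/2}$ of $X_T^5$ has infinite Fisher information, so $\cU_5$ is empty. In particular, almost sure invertibility alone does not imply $u_k\in\Dom\delta$.
\end{remark}

\section{Covering vector fields and their corrections}\label{sec:cover}

We first check that the least-energy field is admissible under the moment condition of Theorem \ref{thm:main}(iii). Norms of Malliavin derivatives are Hilbert--Schmidt norms.

\begin{lemma}[Integrability of the least-energy field]\label{lem:uk}
If $\E\|\gamma^{-1}\|^r<\infty$ for some $r>2$, then $u_k\in\cU_k$.
\end{lemma}

\begin{proof}
Let $\gamma_\epsilon=\gamma+\epsilon I$ and $u^\epsilon=A^*\gamma_\epsilon^{-1}e_k\in\D^{1,2}(H)$. Then
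\[
D_hu^\epsilon=(D_hA)^*\gamma_\epsilon^{-1}e_k-A^*\gamma_\epsilon^{-1}\big((D_hA)A^*+A(D_hA)^*\big)\gamma_\epsilon^{-1}e_k .
\]
Since $\|A^*\gamma_\epsilon^{-1}\|\le\|\gamma^{-1}\|^{1/2}$ and $\|A^*\gamma_\epsilon^{-1}A\|\le1$, we get
\[
|u^\epsilon|\le\|\gamma^{-1}\|^{1/2},\qquad \|Du^\epsilon\|\le3\|\gamma^{-1}\|\,\|D^2X_T\| .
\]
By H\"older's inequality, $u^\epsilon$ is bounded in $\D^{1,2}(H)$. It converges to $u_k$ in $L^2(\Omega;H)$, so $u_k\in\D^{1,2}(H)\subset\Dom\delta$. Clearly $Au_k=e_k$.
\end{proof}

Call $v\in\Dom\delta$ \emph{vertical} if $Av=0$. Two elements of $\cU_k$ differ by a vertical field. The next lemma gives vertical fields in whose Skorokhod integrals the second derivatives of $X_T$ cancel.

\begin{lemma}[Determinants as Skorokhod integrals]\label{lem:det}
Let $\psi\in\D^{1,4}$, $h_0,\dots,h_m\in H$, and $J_i=\det(Ah_j)_{j\ne i}$. Then
\[
v=\psi\sum_{i=0}^m(-1)^iJ_ih_i
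\]
is vertical, $\delta(v)=\Delta(\psi;h_0,\dots,h_m)$, and
\begin{equation}\label{eq:flux}
\E\big[\|\gamma^{-1}\|^{1/2}\,\|D^2X_T\|\,|v|\big]<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Each $\psi J_i$ is in $\D^{1,2}$, so $v\in\Dom\delta$. Each component of $\sum_i(-1)^iJ_iAh_i$ is a determinant with a repeated row, so $Av=0$. Moreover,
\[
\delta(v)=\sum_i(-1)^iJ_i\big(\psi B(h_i)-D_{h_i}\psi\big)-\psi\sum_i(-1)^iD_{h_i}J_i .
\]
The first sum is the expansion of \eqref{eq:Delta} along its first row. In the second, for each pair $i<j$, the determinant with columns $D_{h_i}D_{h_j}X_T$ and $(Ah_l)_{l\ne i,j}$ occurs twice, with signs $(-1)^{i+j-1}$ and $(-1)^{i+j}$. The second sum therefore vanishes; this is the Piola identity.

Write $J_i=\det(AQ)$ with a deterministic $Q:\R^m\to H$. Then $J_i^2=\det(AQQ^*A^*)\le\|Q\|^{2m}\det\gamma$. Together with $\|\gamma^{-1}\|\det\gamma\le\|\gamma\|^{m-1}$, this proves \eqref{eq:flux}.
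\end{proof}

\section{The endpoint map and its fibres}\label{sec:rough}

To speak of components we need a topology in which $X_T$ and $A$ are continuous. Fix $\frac13<\alpha<\alpha'<\frac12$. For rough paths $\bw=(w,\mathbb W)$ and $\bz=(z,\mathbb Z)$, let
\[
\varrho(\bw,\bz)=\|w-z\|_\alpha+\|\mathbb W-\mathbb Z\|_{2\alpha},\qquad \|\bw\|_\alpha=\varrho(\bw,0),
\]
with the usual H\"older seminorms. Let $\cR$ be the Polish space obtained by completing the lifts of smooth paths started at $0$. We identify $h\in H$ with the path $\int_0^\cdot h_tdt$ and with its lift. This embeds $H$ continuously and densely in $\cR$. We use the following standard facts \cite{FH,FV}.

\begin{enumerate}[label=(R\arabic*)]
\item Addition in $H$ extends to a continuous action $(\bw,h)\mapsto\bw+h$ of $H$ on $\cR$, and
\[
\varrho(\bw+h,\bw)\le C|h|\,(1+|h|+\|\bw\|_\alpha).
\]
The same estimate holds with exponent $\alpha'$. The sets $\{\|\bw\|_{\alpha'}\le n\}$ are compact in $\cR$.

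\item The set $\Omega_0$ of paths $w$ whose dyadic polygonal approximations converge in $\cR$ is Borel, $H$-invariant and of full measure. The limit satisfies $\bB(w+h)=\bB(w)+h$ for all $w\in\Omega_0$ and $h\in H$. The law of $\bB$ charges every nonempty open subset of $\cR$, and $\|\bB\|_{\alpha'}<\infty$ almost surely.

\item For smooth compactly supported coefficients, the solution of \eqref{eq:control}, its first variation and the inverse of the latter extend continuously from $H$ to $\cR$, in the uniform norm. At $\bB$ they agree almost surely with the corresponding Stratonovich solutions.
\end{enumerate}

Let $\mathcal D_n\subset\cR$ be the set of rough paths for which the solution of \eqref{eq:control} exists on $[0,T]$ and stays in $[-n,n]^m$. By (R3) and truncation of the coefficients, $\mathcal D_n$ is closed, $\mathcal D=\bigcup_n\mathcal D_n$ is open, and both $S$ and the operator $A$ of \eqref{eq:A} are continuous functions on $\mathcal D$. The set $\mathcal D$ contains $H$, since $\tilde b$ and $\sigma$ have linear growth. For small $h$, the identity
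\[
S(\bw+h)-S(\bw)=\int_0^1A(\bw+\lambda h)h\,d\lambda
\]
passes from $\bw\in H$ to $\bw\in\mathcal D$ by density. Thus $S$ is $C^1$ along $H$, with derivative $A$. Put
\[
\cO=\{\bw\in\mathcal D:A(\bw)\text{ is onto}\},\qquad \cO_y=\cO\cap S^{-1}(y).
\]
The set $\cO$ is open, $S$ is an open map on it, and $F_y=H\cap\cO_y$. Almost surely, $\bB\in\cO$ and $X_T=S(\bB)$.

The next lemma describes $S$ near a point of $\cO$. We write $H_0$ for the linear span of the basis $(\phi_i)$.

\begin{lemma}[Local structure of the endpoint map]\label{lem:cell}
Every $\bw\in\cO$ is the centre of open balls $U\subset U^+\subset\cO$ for which there are an $m$-dimensional subspace $L\subset H_0$, a number $\kappa>0$ and an open set $V\supset S(U^+)$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For $\bz\in U^+$ and $\ell\in L$ with $|\ell|<\kappa$, we have $\bz+\ell\in\cO$, and $A(\bz+\ell)|_L$ is invertible, with determinant of constant sign. For each $y\in V$, exactly one such $\ell=c(\bz,y)$ solves $S(\bz+\ell)=y$. The map $c$ is continuous, $c(\bz,S(\bz))=0$, and $c(\bz,\cdot)$ is a $C^1$ diffeomorphism onto an open subset of $L$.
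\item If $\bz\in\cR$, $g,g'\in H$ and $\bz+g,\ \bz+g'\in U$, there is a continuous path $g^\theta$ in $H$ from $g$ to $g'$ along which $\bz+g^\theta\in U^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $H_0$ is dense, we can choose $L$ so that $A_0=A(\bw)|_L$ is invertible. Choose $\kappa$ and $U^+$ so that $\bz+\ell\in\cO$ and $\|I-A_0^{-1}A(\bz+\ell)|_L\|\le\frac12$ for $\bz\in U^+$ and $|\ell|\le\kappa$. Let
\[
V=\{y:|A_0^{-1}(y-S(\bw))|<\kappa/4\},
\]
and shrink $U^+$ so that $S(U^+)\subset V$. For $\bz\in U^+$ and $y\in V$, the map $\ell\mapsto\ell+A_0^{-1}(y-S(\bz+\ell))$ is a $\frac12$-contraction of the closed $\kappa$-ball of $L$ into its interior. Its fixed point depends continuously on $(\bz,y)$. The inverse function theorem completes the proof of (a).

For (b), take $g^\theta=g'1_{[0,\theta]}+g1_{(\theta,T]}$, $0\le\theta\le T$. The increments of $\bz+g^\theta$ are those of $\bz+g'$ before time $\theta$ and those of $\bz+g$ after it. Suppose that both of these rough paths are within $\epsilon$ of $\bw$. Chen's relation $\mathbb W_{st}=\mathbb W_{s\theta}+\mathbb W_{\theta t}+w_{s\theta}\otimes w_{\theta t}$, and the same relation for $\bz+g^\theta$, give
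\[
\varrho(\bz+g^\theta,\bw)\le2\epsilon+2\epsilon\|\bw\|_\alpha+\epsilon^2 .
\]
It suffices to take the radius $\epsilon$ of $U$ small.
\end{proof}

We call such a ball $U$ a \emph{cell}, and we fix a countable cover $(U_j)_{j\ge1}$ of $\cO$ by cells. Say that $i$ and $j$ are \emph{linked over $y$} if there are indices $i=i_0,\dots,i_q=j$, $q\ge1$, such that $y\in S(U_{i_{a-1}}\cap U_{i_a})$ for every $a$. This is an equivalence relation on $\{i:y\in S(U_i)\}$. Let $n_i(y)$ be the least index linked to $i$ over $y$. The function $n_i$ is Borel, because the sets $S(U_i\cap U_j)$ are open. We define
\[
\mathsf n(\bz)=n_i(S(\bz))\quad\text{for }\bz\in U_i,\qquad N=\mathsf n(\bB).
\]
The value of $\mathsf n(\bz)$ does not depend on the choice of $i$. The following lemma shows that $N$ has the meaning announced in Section \ref{sec:main}.

\begin{lemma}[Labels and components]\label{lem:label}
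For every $y$, the set $F_y$ is dense in $\cO_y$ and $\mathsf n$ is locally constant on $\cO_y$. Two controls in $F_y$ have the same label if and only if they lie in the same path component of $F_y$.
\end{lemma}

\begin{proof}
If $\bz\in\cO_y$ and $g_n\in H$ converges to $\bz$, then $g_n+c(g_n,y)\in F_y$ also converges to $\bz$. The label is constant on each $U_i\cap\cO_y$, hence along paths in $F_y$.

Conversely, let two controls in $F_y$ have the same label. Then they lie in cells whose indices are linked over $y$. By density, each intersection $U_{i_{a-1}}\cap U_{i_a}$ in the chain contains an element of $F_y$. Any two elements $g,g'$ of $F_y$ in a common cell are joined in $F_y$ by $g^\theta+c(g^\theta,y)$, where $g^\theta$ is given by Lemma \ref{lem:cell}(b) with $\bz=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Besides the Cameron--Martin theorem, we use three facts about Wiener space.
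\begin{itemize}
\item If $F\in\D^{1,2}$ is constant on an event, then $DF=0$ almost surely on that event \cite[Section 1.3]{Nua}.
\item A bounded measurable $F$ with $|F(w+h)-F(w)|\le C|h|$ for $w\in\Omega_0$ and $h\in H$ belongs to $\D^{1,2}$, and $|DF|\le C$ \cite[Chapter 5]{Bog}. We call such an $F$ \emph{$H$-Lipschitz}.
\item An event that is invariant under translation by the rational span $H_{\mathbb Q}$ of $(\phi_i)$ has probability $0$ or $1$ \cite[Section 2.5]{Bog}.
\end{itemize}

\subsection{Useful lemmas}

The first lemma gives the lower bound on the variance. It says that a vertical field cannot move mass between two components of a fibre.

\begin{lemma}[Orthogonality]\label{lem:orth}
If $v$ is vertical and satisfies \eqref{eq:flux}, then $\E[\delta(v)\mid\cG]=0$.
\end{lemma}

\begin{proof}
Let $\Phi$ be bounded and $\cG$-measurable. On each event $\{\bB\in U_j\}$ it is a Borel function of $X_T$. For bounded $\chi\in\D^{1,2}$ and $f\in C_c^\infty(\R^m)$, duality and $Av=0$ give
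\[
\E\big[f(X_T)\,(\chi\,\delta(v)-D_v\chi)\big]=0 .
\]
This extends to bounded Borel $f$. If $\chi$ vanishes outside one event $\{\bB\in U_j\}$, then so does $D\chi$, and therefore
\begin{equation}\label{eq:loc}
\E[\Phi\chi\,\delta(v)]=\E[\Phi\,D_v\chi].
\end{equation}
We now approximate the constant $1$ by finite sums of such $\chi$.

Let $\vartheta:[0,\infty]\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. The variable $X^*=\max_i\sup_t|X_t^i|$ is in $\D^{1,2}$, by \cite[Proposition 2.1.10]{Nua} applied to $\pm X^i$. Put
\[
\chi_n=\vartheta\Big(\frac{\|\bB\|_{\alpha'}}n\Big)\,\vartheta\Big(\frac{X^*}n\Big)\,\vartheta\Big(\frac1{n\det\gamma}\Big).
\]
By (R1), the first factor is $H$-Lipschitz, uniformly in $n$. For the third factor, note that
\[
\frac{D_h\det\gamma}{\det\gamma}=2\operatorname{tr}\big((D_hA)A^*\gamma^{-1}\big),\qquad \|A^*\gamma^{-1}\|=\|\gamma^{-1}\|^{1/2}.
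\]
It follows that $\chi_n\in\D^{1,2}$ and, with $C$ independent of $n$,
\[
|D\chi_n|\le C\big(1+|DX^*|+\|\gamma^{-1}\|^{1/2}\|D^2X_T\|\big)1_{\{\chi_n\ne1\}} .
\]
Almost surely, $\chi_n=1$ for all large $n$. By \eqref{eq:flux} and dominated convergence, $D_v\chi_n\to0$ in $L^1$.

The variable $\chi_n$ vanishes unless $\bB$ belongs to the compact set
\[
K_n=\{\bw\in\mathcal D_{2n}:\ \|\bw\|_{\alpha'}\le2n,\ \det A(\bw)A(\bw)^*\ge1/(2n)\}\subset\cO .
\]
Choose finitely many bounded Lipschitz functions $\beta_j$ on $\cR$ such that $\beta_j=0$ outside $U_j$ and $\sum_j\beta_j=1$ on $K_n$. Cells are bounded, so $\beta_j(\bB)$ is $H$-Lipschitz by (R1). Apply \eqref{eq:loc} to $\beta_j(\bB)\chi_n$ and sum over $j$. This proves \eqref{eq:loc} for $\chi_n$. Letting $n\to\infty$ gives $\E[\Phi\,\delta(v)]=0$.
\end{proof}

The second lemma is the main step. It shows that the determinants remove everything else. No differentiability of $\Phi$ is assumed.

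\begin{lemma}[Completeness of the determinants]\label{lem:complete}
If $\Phi\in L^2(\Omega)$ and $\E[\Phi\Delta_i]=0$ for all $i$, then $\Phi$ is almost surely equal to a Borel function of $(X_T,N)$.
\end{lemma}

\begin{proof}
Take $\Phi$ Borel. The determinant \eqref{eq:Delta} is multilinear in $h_0,\dots,h_m$, and it is a continuous linear map of $\psi\in\D^{1,4}$ into $L^2$. Polynomials in the $B(\phi_i)$ are dense in $\D^{1,4}$. Hence
\begin{equation}\label{eq:perp}
\E[\Phi\,\Delta(\psi;h_0,\dots,h_m)]=0\qquad(\psi\in\D^{1,4},\ h_0,\dots,h_m\in H_0).
\end{equation}
Fix a cell $U$, with the objects $U^+,L,\kappa,V,c$ of Lemma \ref{lem:cell}. For $w\in\Omega_0$ with $\bB(w)\in U^+$, and $y\in V$, put
\[
\Theta(w,y)=w+c(\bB(w),y),\qquad \Psi(w,y)=\Phi(\Theta(w,y)).
\]
Thus $\Theta(w,y)$ is the path $w$, corrected so that the solution ends at $y$.

The preimage under $\Theta$ of a $\PP$-null set is $\PP\otimes dy$-null. Indeed, by the Cameron--Martin and Fubini theorems, for almost every $w$ the path $w+\ell$ avoids the null set for almost every $\ell\in L$; and $c(\bB(w),\cdot)$ is a diffeomorphism.

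\medskip\noindent\emph{Step 1: invariance along segments.}
We claim that, for each $h\in H_0$,
\begin{equation}\label{eq:inv}
\Psi(w+h,y)=\Psi(w,y)\quad\text{for a.e.\ }(w,y)\text{ such that }\bB(w)+[0,1]h\subset U^+ .
\end{equation}
If $h\in L$, then $\lambda\mapsto\lambda h+c(\bB(w)+\lambda h,y)$ is a continuous curve in $L$. The map $\ell\mapsto S(\bB(w)+\ell)$ is constant on this curve and injective near each of its points. So the curve is constant, and \eqref{eq:inv} follows.

Now let $h\notin L$. Put $h_0=h$, let $h_1,\dots,h_m$ be a basis of $L$, and let $K=\R h\oplus L$. Decompose the Brownian path as $w'+z$, where $z\in K$ has the standard Gaussian density $\mathsf g$ and is independent of $w'$. In \eqref{eq:perp} take
\[
\psi=\eta\,\zeta(z)/\mathsf g(z),
\]
where $\zeta\in C_c^1(K)$ and $\eta$ is a $C_b^\infty$ function of finitely many $B(g)$ with $g\perp K$. Then $\psi B(h_i)-D_{h_i}\psi=-\eta\,\partial_{h_i}\zeta/\mathsf g$. The variables $\eta$ generate the $\sigma$-field of $w'$. Hence, for almost every $w'$,
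\begin{equation}\label{eq:slice}
\int_K\Phi(w'+z)\det\begin{pmatrix}\partial_{h_i}\zeta(z)\\ A(\bB(w')+z)h_i\end{pmatrix}_{0\le i\le m}dz=0 .
\end{equation}
The functions $(\Phi J_i)(w'+\cdot)$ are locally integrable for almost every $w'$. Using a countable dense family of test functions, we may therefore take the exceptional set independent of $\zeta$. The validity of \eqref{eq:slice} for all $\zeta$ is unaffected when $w'$ is translated by an element of $K$. So it holds with $w$ in place of $w'$, for $\PP$-almost every $w$.

Fix such a $w$, and let $I=\{\lambda\in\R:\bB(w)+\lambda h\in U^+\}$. The map
\[
(\lambda,y)\mapsto z=\lambda h+c(\bB(w)+\lambda h,y)
\]
is a $C^1$ diffeomorphism of $I\times V$ onto an open subset of $K$. Its inverse is $z=\lambda h+\ell\mapsto(\lambda,S(\bB(w)+z))$. In the basis $(h_i)$, the inverse has Jacobian $J_0=\det(Ah_1,\dots,Ah_m)$, which has constant sign.

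For $\varphi\in C_c^1(I\times V)$, take $\zeta(z)=\varphi(\lambda,y)$, extended by zero. Then $\partial_{h_i}\zeta=1_{\{i=0\}}\partial_\lambda\varphi+\nabla_y\varphi\cdot Ah_i$. After row operations, the determinant in \eqref{eq:slice} equals $J_0\,\partial_\lambda\varphi$. Changing variables gives
\[
\int_{I\times V}\Psi(w+\lambda h,y)\,\partial_\lambda\varphi(\lambda,y)\,d\lambda\,dy=0 .
\]
Consequently $\Psi(w+(\lambda+1)h,y)=\Psi(w+\lambda h,y)$ for almost every $(\lambda,y)$ with $[\lambda,\lambda+1]\subset I$. By Fubini's theorem, there is a fixed $\lambda$ for which this statement holds for almost every $(w,y)$. Translating by $\lambda h$, which preserves null sets, gives \eqref{eq:inv}.

\medskip\noindent\emph{Step 2: on a cell, $\Psi$ depends only on $y$.}
For almost every $y\in V$, the paths that violate \eqref{eq:inv} for some $h\in H_{\mathbb Q}$ form a null set. Removing all its $H_{\mathbb Q}$-translates from $\Omega_0$ leaves an $H_{\mathbb Q}$-invariant set $\Omega_y$ of full measure.

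Let $w\in\Omega_y$, and let $g,g'\in H_{\mathbb Q}$ satisfy $\bB(w)+g,\ \bB(w)+g'\in U$. By Lemma \ref{lem:cell}(b), $g$ and $g'$ are joined by a path in the open set $\{h\in H:\bB(w)+h\in U^+\}$. They are then also joined in this set by a polygon with vertices in $H_{\mathbb Q}$. Applying \eqref{eq:inv} to each edge gives $\Psi(w+g,y)=\Psi(w+g',y)$.

For $a\in\R$, consider the event
\[
\{w\in\Omega_y:\ \bB(w)+g\in U\text{ and }\Psi(w+g,y)\le a\text{ for some }g\in H_{\mathbb Q}\}.
\]
It is $H_{\mathbb Q}$-invariant, so it has probability $0$ or $1$. On $\Omega_y\cap\{\bB\in U\}$ it coincides with $\{\Psi(\cdot,y)\le a\}$. Hence $\Psi(\cdot,y)$ is almost surely equal to a constant $f(y)$ on $\{\bB\in U\}$. We can take $f$ Borel, because $\arctan f(y)=\E[\arctan\Psi(\cdot,y)\mid\bB\in U]$ for almost every $y$.

\medskip\noindent\emph{Step 3: return to $\Phi$.}
Let $E=\{\bB\in U,\ \Phi\ne f(S(\bB))\}$. Suppose that $\bB(w)\in U$, $\ell\in L$, $|\ell|<\kappa$ and $w+\ell\in E$. Then $y=S(\bB(w)+\ell)$ lies in $V$, $\ell=c(\bB(w),y)$, and $\Psi(w,y)\ne f(y)$. By Step 2 and Lemma \ref{lem:cell}(a), such pairs $(w,\ell)$ form a null set. By the Cameron--Martin theorem,
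\[
\PP\big(E\cap\{\bB-\ell\in U\}\big)=0\quad\text{for almost every }\ell\in L\text{ with }|\ell|<\kappa .
\]
Let $\ell\to0$ along a sequence of such values. Since $U$ is open, $\PP(E)=0$.

\medskip\noindent\emph{Step 4: passage between cells.}
We now have Borel functions $f_j$ such that $\Phi=f_j(X_T)$ almost surely on $\{\bB\in U_j\}$. Fix $i,j$, and let $c,V,\Theta$ belong to the cell $U_i$. The event $\{\bB\in U_i\cap U_j,\ f_i(S(\bB))\ne f_j(S(\bB))\}$ is null, and so is its preimage under $\Theta$. Therefore, for almost every $y\in V$ with $f_i(y)\ne f_j(y)$, the open set
\[
\{\bz\in U_i:\ \bz+c(\bz,y)\in U_i\cap U_j\}
\]
has measure zero for the law of $\bB$. By (R2) it is empty. It contains $U_i\cap U_j\cap\cO_y$, so $y\notin S(U_i\cap U_j)$.

Thus $f_i=f_j$ almost everywhere on $S(U_i\cap U_j)$. Outside a single Lebesgue-null set of $y$, we get $f_i(y)=f_j(y)$ whenever $i$ and $j$ are linked over $y$. Since $X_T$ has a density, $\Phi=f_N(X_T)$ almost surely.
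\end{proof}

The last lemma is deterministic. Under (C1), we correct a path of controls by short, strong impulses near time $t_0$. Regularity comes from the classical device of following a trajectory and then retracing it.

\begin{lemma}[Connectedness of the fibres]\label{lem:conn}
Under \textup{(C1)} or \textup{(C2)}, every $F_y$ is empty or path connected.
\end{lemma}

\begin{proof}
Assume (C2). For $q\in W^{\nu,2}([0,T];\R^d)$, write $\bar q=(q,\dot q,\dots,q^{(\nu-1)})$. The Stratonovich correction affects only the last block of the drift; call the corrected block $\tilde\beta$. The formula
\[
h(q)=\varsigma(t,\bar q)^{-1}\big(q^{(\nu)}-\tilde\beta(t,\bar q)\big)
\]
defines a $C^1$ bijection from the affine space $\{\bar q_0=x\}$ onto $H$. The composition $S(h(q))=\bar q_T$ is affine and onto. So every control is regular, and $F_y$ is a continuous image of an affine space.

Now assume (C1). Let $h^0,h^1\in F_y$ and $h^\theta=(1-\theta)h^0+\theta h^1$, $0\le\theta\le1$. The flow $S^h_{s,t}$ of \eqref{eq:control} consists of diffeomorphisms of $\R^m$. The continuous curves
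\[
z(\theta)=S^{h^\theta}_{0,t_0}(x),\qquad z'(\theta)=\big(S^{h^\theta}_{t_0,T}\big)^{-1}(y)
\]
agree at $\theta=0$ and $\theta=1$. Let $Q$ be a closed ball containing both curves.

\medskip\noindent\emph{Step 1: local steering.}
The fields $\sigma_0^l=\sigma^l(t_0,\cdot)$ are complete. For a word $(l_1,\dots,l_n)$ and $\tau\in\R^n$, let
\[
\Gamma^\tau=\exp(\tau_n\sigma_0^{l_n})\circ\dots\circ\exp(\tau_1\sigma_0^{l_1}).
\]
Call $\tau$ \emph{neutral} if $\Gamma^{\lambda\tau}=\mathrm{id}$ for all $\lambda\in[0,1]$.

Sussmann's orbit theorem \cite{Sus} states that the orbit of a point $z$ under all such maps $\Gamma$ is a connected immersed submanifold, whose tangent space at $z$ is spanned by the vectors $d\Gamma(z)^{-1}\sigma_0^l(\Gamma(z))$. Under (C1) these vectors span $\R^m$. Each of them is the derivative at $s=0$ of $\Gamma^{-1}\circ\exp(s\sigma_0^l)\circ\Gamma(z)$. This composition is given by a word whose parameter is neutral when $s=0$.

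By compactness, finitely many of these vector fields span $\R^m$ at every point of $Q$. Concatenating their words gives a word and a neutral $\tau^*$ such that $R_z=\partial_\tau\Gamma^{\tau^*}(z)$ is onto for every $z\in Q$. Apply the inverse function theorem to $\xi\mapsto\Gamma^{\tau^*+R_z^\top\xi}(z)$, uniformly in $z\in Q$. We obtain $\eta>0$ and a continuous map $\tau(z,z')$, defined for $z\in Q$ and $|z'-z|\le\eta$, such that
\[
\Gamma^{\tau(z,z')}(z)=z',\qquad \tau(z,z)=\tau^*,\qquad \partial_\tau\Gamma^{\tau(z,z')}(z)\text{ is onto}.
\]

\medskip\noindent\emph{Step 2: a path with instantaneous impulses.}
Choose an integer $J\ge1$ with $J\eta\ge\operatorname{diam}Q$, and put $z_j(\theta)=z(\theta)+\frac jJ(z'(\theta)-z(\theta))$. From now on we use the word of Step 1 repeated $J$ times, and we denote it by $(l_1,\dots,l_n)$. Let $\tau^\theta\in\R^n$ be the concatenation of the parameters $\tau(z_{j-1}(\theta),z_j(\theta))$, $1\le j\le J$. Then $\Gamma^{\tau^\theta}(z(\theta))=z'(\theta)$, the derivative in $\tau$ is onto there, and $\tau^0=\tau^1$ is neutral.

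Let $E\subset H$ be a finite-dimensional space that contains $h^0,h^1$ and on which $dS(h^0)$ and $dS(h^1)$ are onto. On $E\times\R^n$ define
\[
\Sigma(h,\tau)=S^h_{t_0,T}\circ\Gamma^\tau\circ S^h_{0,t_0}(x).
\]
Follow the three paths $(h^0,\lambda\tau^0)$, $(h^\theta,\tau^\theta)$ and $(h^1,(1-\lambda)\tau^1)$ in turn. This gives a path $\pi$ from $(h^0,0)$ to $(h^1,0)$ along which $\Sigma=y$ and $d\Sigma$ is onto. On the first and last parts this holds because $\Sigma(\cdot,\tau)=S$ for neutral $\tau$.

\medskip\noindent\emph{Step 3: replacing impulses by controls.}
Divide an interval of length $\epsilon$ in $[0,T]$ that contains $t_0$ into $n$ equal parts. Let $g^{\epsilon,\tau}\in H$ equal $n\tau_i/\epsilon$ times the $l_i$-th unit vector of $\R^d$ on the $i$-th part, and zero elsewhere. Put $\Sigma_\epsilon(h,\tau)=S(h+g^{\epsilon,\tau})$. When the $i$-th part is rescaled to unit length, the vector field in \eqref{eq:control} becomes
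\[
\tau_i\sigma^{l_i}(t,z)+\frac\epsilon n\big(\tilde b(t,z)+\sigma(t,z)h_t\big),\qquad |t-t_0|\le\epsilon .
\]
The second term and its first derivatives in $(z,h)$ are $O(\sqrt\epsilon)$ in $L^1$ of the rescaled time, locally uniformly in $(z,h)$. Gronwall's inequality, applied to the equation and its linearisation, shows that $\Sigma_\epsilon\to\Sigma$ in $C^1$ on compact subsets of $E\times\R^n$.

Let $P_\theta=d\Sigma(\pi(\theta))$. On a small fixed closed ball around $0\in\R^m$, and for small $\epsilon$, the map
\[
\xi\mapsto\xi+(P_\theta P_\theta^\top)^{-1}\big(y-\Sigma_\epsilon(\pi(\theta)+P_\theta^\top\xi)\big)
\]
sends the ball into itself and has derivative of norm at most $\frac12$, for every $\theta$. Its fixed point $\xi_\theta$ is continuous in $\theta$. It vanishes at both ends, since $\Sigma_\epsilon(h^i,0)=y$.

Along the path $\pi(\theta)+P_\theta^\top\xi_\theta$, we therefore have $\Sigma_\epsilon=y$, and $d\Sigma_\epsilon$ is onto. By the chain rule, the corresponding controls $h+g^{\epsilon,\tau}$ are regular. They form a path in $F_y$ from $h^0$ to $h^1$.
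\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(i) Lemma \ref{lem:det} gives the fields $v_i$, and Lemma \ref{lem:orth} gives $\E[\Delta_i\mid\cG]=0$. By Lemma \ref{lem:complete}, the orthogonal complement of the $\Delta_i$ is exactly $L^2(\cG)$.

(ii) Since the $v_i$ are vertical, $u^n\in\cU_k$, and \eqref{eq:corrected} follows from \eqref{eq:ibp}. Equations \eqref{eq:normal} say that $\sum_ia_i^n\Delta_i$ is the orthogonal projection of $\delta(u)$ on the span of $\Delta_1,\dots,\Delta_n$. In particular they are solvable, and $\E[\delta(u^n)^2]$ is nonincreasing. By (i), the projections converge to $\delta(u)-\E[\delta(u)\mid\cG]$.

(iii) By Lemma \ref{lem:uk}, $u_k\in\cU_k$. For any $u\in\cU_k$, the field $u-u_k$ is vertical, and it satisfies \eqref{eq:flux} by H\"older's inequality. Lemma \ref{lem:orth} gives $\E[\delta(u)\mid\cG]=\E[\delta(u_k)\mid\cG]$. The variable $W_k^*+s_k(X_T)$ is $\cG$-measurable, hence orthogonal to $\delta(u)-W_k^*$. This proves \eqref{eq:pyth}, and (ii) identifies the infimum.

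(iv) If $F_y$ is nonempty and path connected, Lemma \ref{lem:label} shows that $\mathsf n$ is constant on $\cO_y$, with value $\min\{j:y\in S(U_j)\}$. As $X_T$ has a density, $N$ is almost surely a Borel function of $X_T$. The limit in (ii) is then $\E[\delta(u)\mid X_T]=-s_k(X_T)$, which is \eqref{eq:pathwise}. The last assertion is Lemma \ref{lem:conn}.
\end{proof}

\section{State-independent diffusion coefficients}\label{sec:additive}

Suppose that $\sigma=\sigma(t)$ and that $\sigma(t_0)$ has rank $m$ for some $t_0$. Then $Y$ and $Y^{-1}$ are bounded, and hence so is $\gamma^{-1}$. Condition (C1) holds, so $\cV_k^*=0$ for every drift. For unit noise we can say more about attainment, and about when the least-energy field is already optimal.

\begin{proposition}[Attainment and strict improvement]\label{prop:additive}
Let $d=m$ and $\sigma=I$.
\begin{enumerate}[label=(\roman*)]
\item If $b$ is bounded, there is $u^*\in\cU_k$ with $\partial_{y_k}\log p_T(X_T)=-\delta(u^*)$ almost surely.
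\item If $m=1$ and $b$ does not depend on time, then $\cV(u_1)=0$ if and only if $b$ is affine.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Girsanov's theorem, $X-x$ has law $M\PP$, where
\[
M=\exp\Big(\int_0^Tb(t,x+B_t)\cdot dB_t-\frac12\int_0^T|b(t,x+B_t)|^2dt\Big).
\]
We have $M\in\D^{1,q}$ and $M^{-1}\in L^q$ for all $q<\infty$. Let $\bar e\in H$ be the constant function $e_k/T$. Integration by parts in the direction $\bar e$ shows that $-s_k(x+B_T)$ is the conditional expectation of $M^{-1}\delta(M\bar e)$ given $B_T$ under $M\PP$. Hence
\[
G=-Ms_k(x+B_T)-\delta(M\bar e)
\]
has moments of all orders and satisfies $\E[G\mid B_T]=0$.

Freeze $B_T$ and regard $G$ as a centred functional of the independent Brownian bridge, whose Cameron--Martin space is $H^\circ=\{h\in H:\int_0^Th_tdt=0\}$. Let $D^\circ$ and $\mathcal L^\circ$ be the derivative and the Ornstein--Uhlenbeck operator of the bridge, and put $\xi=D^\circ(-\mathcal L^\circ)^{-1}G$. Then $\delta(\xi)=G$, and $\xi\in L^4(\Omega;H^\circ)$ by Meyer's inequalities \cite[Sections 1.4--1.5]{Nua}.

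The field $\eta=\bar e+M^{-1}\xi$ is square integrable under $M\PP$. It satisfies $\int_0^T\eta_tdt=e_k$ and
\[
\E[M\,D_\eta F]=-\E[M\,F\,s_k(x+B_T)],\qquad F\in\D^{1,2}.
\]
Let $\Xi(w)=w-\int_0^\cdot b(t,x+w_t)dt$, so that $B=\Xi(X-x)$. Apply the last identity to $F\circ\Xi$, with $F$ smooth and cylindrical. The chain rule gives $\E[D_{u^*}F]=-\E[Fs_k(X_T)]$, where
\[
u_t^*=\eta_t(X-x)-\partial_xb(t,X_t)\int_0^t\eta_s(X-x)\,ds .
\]
Thus $u^*\in\Dom\delta$ and $\delta(u^*)=-s_k(X_T)$. The linearised equation with forcing $u^*$ is solved by $\int_0^t\eta_s(X-x)ds$, so $Au^*=e_k$.

(ii) If $b$ is affine, then $\delta(u_1)=(X_T-\E X_T)/\gamma$ with $\gamma$ deterministic, so $\cV(u_1)=0$. In general, $Y_t=\exp\int_0^tb'(X_s)ds$, and
\begin{gather*}
\delta(u_1)=\frac{Y_T}\gamma\int_0^TY_t^{-1}dB_t-\int_0^TY_t^{-1}D_t\Big(\frac{Y_T}\gamma\Big)dt,\\
\int_0^TY_t^{-1}dB_t=Y_T^{-1}X_T-x+\int_0^TY_t^{-1}\big(X_tb'(X_t)-b(X_t)\big)dt .
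\end{gather*}
Also $D_tY_s=Y_sY_t^{-1}\int_t^sb''(X_\theta)Y_\theta\,d\theta$ for $t\le s$. Therefore $\delta(u_1)=X_T/\gamma(X)+R(X)$, where the functionals $\gamma$ and $R$ are built from Lebesgue integrals along the path. Both are continuous under bounded, almost everywhere convergence of paths.

Suppose that $\cV(u_1)=0$. The law of $X$ is equivalent to that of $x+B$. So for almost every $y$, the identity
\[
y/\gamma(q)+R(q)=-s_1(y)
\]
holds for almost every Brownian bridge $q$ from $x$ to $y$. By continuity it holds for every continuous path with these endpoints. Let such paths converge boundedly on $(0,T)$ to a constant $z$. Subtracting the resulting identities for two values of $y$ shows that $\int_0^Te^{2b'(z)t}dt$ does not depend on $z$. Hence $b'$ is constant.
\end{proof}

\begin{remark}[The gain can be arbitrarily large]
Let $m=d=1$, $T=3$ and $x=0$. Take a smooth $\sigma(t)$ supported in $(0,1)\cup(2,3)$, with unit $L^2$ norm on each interval. Let the drift generate the diffeomorphisms $z\mapsto z+a(t)\sin(nz)/(2n)$, where $a$ increases smoothly from $0$ to $1$ within $(1,2)$. Then $X_T=f(\xi_1)+\xi_2$, with $f(z)=z+\sin(nz)/(2n)$ and independent standard Gaussian variables $\xi_1,\xi_2$. The Fisher information of $X_T$ is at most $1$, while
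\[
\delta(u_1)=\frac{f'(\xi_1)\xi_1+\xi_2}{1+f'(\xi_1)^2}-f''(\xi_1)\frac{1-f'(\xi_1)^2}{(1+f'(\xi_1)^2)^2}.
\]
The first term is bounded in $L^2$ uniformly in $n$. The second is $n$ times a fixed nonzero periodic function of $n\xi_1$. The weight of \cite{MPGVM} thus has variance of order $n^2$, whereas the optimal weight $W_1^*$ has variance at most $1$.
\end{remark}

\end{document}
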